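\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ngl}{\mathrm{neg}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Zh}{\hat{Z}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\pf}[1]{\par\noindent\textbf{\emph{#1}:} }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\title{Multiterminal Source Coding with Positive Test Channels:\\
When Optimal Quantizers Decouple and\\ the Berger--Tung Rates Are Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jana based a unified treatment of multiterminal source coding on one principle: at the Berger--Tung rates, separate encoders enable a decoder to produce sequences jointly typical with the sources. We examine how far this principle can be strengthened, for any number of finite memoryless sources and strictly positive test channels. First, suppose that each test channel has linearly independent likelihood vectors and that no two sources have a G\'acs--K\"orner common part. We show that all rate-optimal point-to-point quantizers then have jointly typical outputs, with the same joint entropy rates as independent random codes. The condition on pairs is necessary if this is to hold for all such channels. Second, suppose that, given the side information, the sources satisfy no nontrivial additive relation over the reals. We show that every code attaining joint typicality at the least possible sum rate obeys all the Berger--Tung inequalities. Both results allow each source to be a function of the others. For modulo-two sums, the converse excludes rates that the Wagner--Anantharam outer bound allows.
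\end{abstract}

\section{Introduction}

In \cite{Jana}, Jana described the achievable regions of twelve multiterminal source coding problems as closures of unions of $n$-letter regions. All the inner bounds come from one statement about joint typicality, which is called the fundamental principle \cite[Theorem 4.1]{Jana}. Its rates are those of Berger \cite{Berger} and Tung \cite{Tung}; see also Han and Kobayashi \cite{HK}. Two features of that work invite further study. The principle comes without a converse. Moreover, its proof treats the individual codes as black boxes, through a form of the Markov lemma in which typicality of pairs alone implies typicality of triples \cite[Lemma 4.4]{Jana}. That form is false (Sec.~\ref{sec:pfA}), although the principle holds by the classical random coding argument.

We address both points for strictly positive test channels and any number of encoders. When each channel has linearly independent likelihood vectors, we find exactly which sources make the Markov lemma true for \emph{all} such channels and \emph{all} rate-optimal quantizers. They are the sources of which no two have a common part. For these sources, no choice of identical, linear or nested optimal quantizers changes the joint type or the joint entropy rates of the outputs. Next, for sources with no real additive relation given the side information, we show that the inequalities of the principle are necessary at the least sum rate. This converse applies to arbitrary codes.

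Several earlier results come close. For one encoder, good codes are known to imitate the test channel (Weissman and Ordentlich \cite{WO}) and its memoryless backward channel (Schieler and Cuff \cite{SC}). Wagner, Kelly and Altu\u{g} \cite{WKA} exploited the correlated quantization that a common part permits. Shirani and Pradhan \cite{SP} showed that this correlation is lost for noisy binary pairs, when the codes are drawn from single-letter random ensembles. A related effect for Gaussian fields is Chatterjee's chaos \cite{Chat}. Among converses, the general bound of Wagner and Anantharam \cite{WA} was recently shown by Chen, Sun and Xu \cite{CSX} to be tight for two sources of full support at low distortions. That bound uses a variable that makes the sources conditionally independent. For sources such as $(Y_1,Y_2,Y_1\oplus Y_2)$, every such variable reveals the sources completely.

Sources of this kind are the main difficulty. Correlation bounds for general functions of several sources usually assume that each source has no common part with \emph{all the others together} \cite{Mossel}. Under a pairwise assumption such bounds fail, as long parity checks show, and already for three sources the exceptions are hard to classify \cite{BKM}. We avoid any classification. An optimal quantizer for a positive channel nearly ignores a constant fraction of its input, on a set of positions that it selects itself. We prove by induction that, on a sparse sample, these sets are nearly independent of one another and of any one further source. The induction removes one encoder at a time, in the spirit of the repeated Cauchy--Schwarz arguments of additive combinatorics \cite{GT}.

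Sec.~\ref{sec:prob} poses the problems and Sec.~\ref{sec:res} states the results. Sec.~\ref{sec:dec} establishes a decoupling principle, from which Sec.~\ref{sec:pf} derives both theorems. Sec.~\ref{sec:app} treats modulo-two sums and Sec.~\ref{sec:con} concludes.

\section{Joint Typicality Problems}
\label{sec:prob}

\subsection{Notation}

Alphabets are finite, logarithms are natural and $h$ is the binary entropy function. Let $I_M=\{1,\dots,M\}$ with $M\ge2$. For $J\subseteq I_M$, write $\Yb_J=(Y_m)_{m\in J}$ and $R_J=\sum_{m\in J}R_m$. A source letter is $X=(\Yb,V)\sim p$, where encoder $m$ sees $Y_m$ and the decoder sees $V$. Every symbol of $Y_m$ and of $V$ has positive probability, and $p_m$ is the law of $Y_m$. The letters $X(1),\dots,X(n)$ are i.i.d. We write $X(A)$ for the letters in a set $A$ of positions, and $X(s;t)$ for those from $s$ to $t$.

The \emph{type} of a sequence is its empirical law, and the \emph{mean type} is the expectation of the type. If $\pi$ is a law determined by $\Omega$, put
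\[
D(U\|\pi\mid\Omega)=\E\log\frac{\Pr(U\mid\Omega)}{\pi(U)} .
\]
This is nonnegative, and it does not decrease when $\Omega$ is enlarged.

Fix test channels $q_m(z|y)$, and let $P=p(\overline y,v)\prod_m q_m(z_m|y_m)$ be the law of $(\Yb,V,\Zb)$. Marginals and conditionals of $P$ are also denoted by $P$. We call $q_m$ \emph{positive} if all its entries are positive. We call it \emph{nondegenerate} if the vectors $q_m(z|\cdot)$, $z\in\mathcal Z_m$, are linearly independent.

\subsection{Arbitrary Encoders}

A code of length $n$ has messages $F_m=f_m(Y_m^n)\in\mathcal U_m$ and an output $\Zh^n=g(\Fb,V^n)$ with letters in $\prod_m\mathcal Z_m$. Let $\Bc$ be the set of rate vectors $\Rb$ for which there are codes with $n\to\infty$ such that
\[
\limsup\tfrac1n\log|\mathcal U_m|\le R_m,\qquad m\in I_M,
\]
and the type of $(X^n,\Zh^n)$ tends to $P$ in probability. This is a problem of empirical coordination \cite{CPC}. Let $\Bc^*$ be the set defined by
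\begin{equation}\label{eq:BT}
R_I\ge I(\Yb_I;\Zb_I\mid\Zb_{I^c},V)=I(\Yb;\Zb\mid V)-I(\Yb;\Zb_{I^c}\mid V),\qquad I\subseteq I_M .
\end{equation}
The fundamental principle is the inclusion $\Bc^*\subseteq\Bc$.

\subsection{Optimal Quantizers}

A sequence of maps $Y_m^n\mapsto\Zh_m^n$ is an \emph{optimal quantizer} for $q_m$ if the mean type of $(Y_m^n,\Zh_m^n)$ tends to $p_mq_m$ and
\[
\limsup\tfrac1nH(\Zh_m^n)\le I(Y_m;Z_m).
\]
Optimal quantizers exist by the covering lemma. Whenever $q_m$ is the unique optimal test channel of a rate-distortion problem, every sequence of codes attaining the rate-distortion function is an example. Quantizers used together share the block length $n$, and may otherwise be related in any way.

\subsection{Conditions on the Sources}

Two variables have a \emph{common part} if a nonconstant function of one almost surely equals a function of the other \cite{GK}. We use two conditions.
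\begin{description}
\item[(C1)] No two of $Y_1,\dots,Y_M$ have a common part.
\item[(C2)] For every $v$, if $\phi_m:\mathcal Y_m\to\mathbb R$ and $\sum_m\phi_m(Y_m)$ is almost surely constant given $V=v$, then every $\phi_m$ is constant on $\mathcal Y_m$.
\end{description}
Condition (C2) implies (C1). It also implies $p(y_m|v)>0$ for all $y_m$ and $v$, as one sees by taking $\phi_m$ to be an indicator. Table~\ref{tab} gives examples. Its third row follows by computing the variance of $\sum_m\phi_m(Y_m)$. That row includes uniform solutions of $y_1+\dots+y_M=0$ in a finite abelian group, for $M\ge3$. It also includes uniform $M$-term arithmetic progressions modulo a prime that is at least $M$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Sources} & \textbf{(C1)} & \textbf{(C2)}\\
\hline
$p(\overline y,v)>0$ for all $\overline y,v$ & Yes & Yes\\
$M=2$, no common part, $V$ constant & Yes & Yes\\
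$Y_1,\dots,Y_M$ pairwise independent, $V$ constant & Yes & Yes\\
$M=2$, independent fair bits, $V=Y_1\oplus Y_2$ & Yes & No\\
\hline
\end{tabular}
\caption{Examples for the two conditions.}\label{tab}
\end{table}

\section{Coding Theorems}
\label{sec:res}

\begin{theorem}\label{th:A}
(a) Assume (C1), and let every $q_m$ be positive and nondegenerate. For any optimal quantizers, the type of $(X^n,\Zh_1^n,\dots,\Zh_M^n)$ tends to $P$ in probability, and
\begin{equation}\label{eq:ent}
\tfrac1nH\big((\Zh_m^n)_{m\in J}\mid V^n\big)\to I(\Yb;\Zb_J\mid V),\qquad J\subseteq I_M .
\end{equation}
(b) If (C1) fails, there are positive nondegenerate channels and optimal quantizers for which that type does not tend to $P$.
\end{theorem}

Under the hypotheses of (a), the Slepian--Wolf region of the outputs, per letter, tends to $\Bc^*$. Thus every choice of optimal quantizers, followed by binning, attains the fundamental principle. None does better if the decoder is to recover all the outputs. The next theorem makes no assumption on the form of the code.

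\begin{theorem}\label{th:B}
Assume (C2), and let every $q_m$ be positive. The least sum rate in $\Bc$ is $I(\Yb;\Zb\mid V)$, and
\[
\{\Rb\in\Bc:R_{I_M}=I(\Yb;\Zb\mid V)\}=\{\Rb\in\Bc^*:R_{I_M}=I(\Yb;\Zb\mid V)\}.
\]
\end{theorem}

In particular, the corner points listed in \cite[Lemma 4.3]{Jana} are extreme points of the true region $\Bc$. The converse uses only convergence of the mean type, so it also applies to expected distortion.

\begin{corollary}\label{cor}
Assume (C2) with $V$ constant, and let every $q_m$ be positive with $\mathcal Z_m=\mathcal Y_m$. In problem `D' of \cite{Jana}, take the indicator of each pair $(\overline y,\overline z)$ as a distortion criterion, at level $P(\overline y,\overline z)$. A rate vector with sum $I(\Yb;\Zb)$ is achievable if and only if it lies in $\Bc^*$.
\end{corollary}

Indeed, the levels sum to one, so they force the mean type to tend to $P$. On this face, the infinite order description in \cite{Jana} therefore adds nothing to its first term.

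\section{Decoupling Principle}
\label{sec:dec}

\subsection{Statement}

Fix $c>0$. A \emph{system} of length $n$ consists of:
\begin{itemize}
\item a finite-valued variable $C$ independent of $X^n$;
\item messages $F_m$, each a function of $(Y_m^n,C)$;
\item weights $\ell_m(i,y)$, $i\in I_n$, $y\in\mathcal Y_m$, that are functions of $(F_m,C)$ and satisfy
\[
\ell_m(i,y)\ge2c,\qquad \sum_yp_m(y)\ell_m(i,y)=1 .
\]
\end{itemize}
For $J\subseteq I_M$, let $\pi_{J,i}$ be the law proportional to $p(x)\prod_{m\in J}\ell_m(i,y_m)$, and put
\[
\Delta_J=D\Big(X^n\,\Big\|\prod_i\pi_{J,i}\;\Big|\;\Fb_J,C\Big).
\]
For a single encoder we write $\Delta_m$. The other components of $X$ then cancel, and
\begin{equation}\label{eq:Dm}
\Delta_m=D\Big(Y_m^n\,\Big\|\prod_ip_m\ell_m(i,\cdot)\;\Big|\;F_m,C\Big)
=H(F_m\mid C)-\sum_i\E\log\ell_m(i,Y_m(i)).
\end{equation}

\begin{theorem}\label{th:dec}
Assume (C1). Consider systems with $n\to\infty$, a common $c$, and $\Delta_m=o(n)$ for each $m$.

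(a) We have $\Delta_J=o(n)$ for every $J\subseteq I_M$.

(b) Suppose also that $F_m=\Zh_m^n$ and $\ell_m(i,y)=q_m(\Zh_m(i)|y)/P(\Zh_m(i))$, with every $q_m$ positive and nondegenerate. Then the type of $(X^n,\Zh_1^n,\dots,\Zh_M^n)$ tends to $P$ in probability.
\end{theorem}

Part (a) says that if each message alone has a nearly memoryless posterior, then so do the messages together, and their likelihoods multiply.

\subsection{Necessary Ingredients}

\begin{lemma}\label{le:std}
Let $U$ be a vector of $N$ coordinates. Let $\pi=\prod_i\pi_i$ be a product law determined by $\Omega$, and suppose $\Delta=D(U\|\pi\mid\Omega)<\infty$.

(a) Put $\Delta(A)=D(U(A)\|\pi_A\mid\Omega,U(A^c))$. Then $\Delta(A)$ is nondecreasing in $A$, and
\[
\sum_{i\in A}D(U(i)\|\pi_i\mid\Omega,U(A^c))\le\Delta(A)\le\Delta .
\]
The sum of $\Delta(A)$ over the blocks of any partition is at least $\Delta$.

(b) If each coordinate is erased independently with probability $\epsilon$, the conditional divergence between the two resulting laws is at most $(1-\epsilon)\Delta$.

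(c) (Marton \cite{Marton}) There is a vector with conditional law $\pi$ given $\Omega$ that differs from $U$ in at most $\sqrt{N\Delta/2}$ coordinates on average.

(d) If two vectors in $\mathcal A^N$ differ in at most $\epsilon N$ coordinates on average, with $\epsilon\le1/2$, then the entropy of either given the other is at most $N(h(\epsilon)+\epsilon\log|\mathcal A|)$.
\end{lemma}

Parts (a) and (b) follow from the chain rule and the monotonicity of $D$ in its conditioning. In (b), one bounds the term of each unerased coordinate by conditioning on all earlier coordinates. Part (c) is Marton's inequality averaged over $\Omega$, and (d) is Fano's inequality applied to each coordinate.

The next lemma is a fixed-source version of the comparison with erasures of Samorodnitsky \cite{Sam} and Polyanskiy and Wu \cite{PW}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{le:era}
Under (C1) there is $\lambda<1$ with the following property. Let $j\ne l$, let $N\ge0$, and let $G$ be a finite-valued function of $Y_j^N$ and independent noise. Let $E$ contain each position independently with probability $1-\lambda$. Then
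\[
H(G\mid Y_l^N)\ge H(G\mid E,Y_j(E^c)).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{th:dec}}

Relabel the positions by a uniformly random permutation and append that permutation to $C$. This changes neither $\Delta_J$ nor any type. From now on all information quantities are conditioned on $C$, which we suppress. A quantity referring to particular positions is then unchanged when the positions are permuted. We call this \emph{symmetry}.

Let $b=\lceil\beta n\rceil$. We write $\ngl(b)$ for a quantity $e$ such that
\[
\lim_{\beta\downarrow0}\ \limsup_{n\to\infty}\ |e|/b=0 .
\]
Every $o(n)$ term is $\ngl(b)$. We shall often use
\[
H(G\mid U)\le H(G\mid U')+H(U'\mid U).
\]
By Lemma~\ref{le:std}(d), the last term is $\ngl(b)$ if $U$ and $U'$ differ only within a fixed set of $b$ positions, and there in $\ngl(b)$ places on average.

Let the variables $\xi_m(i)$ be uniform on $[0,1]$, independent of one another and of $(X^n,C)$. Define \emph{flags}
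\[
B_m(i)=\mathbf 1\{\xi_m(i)\le c/\ell_m(i,Y_m(i))\}.
\]
This is Doeblin's splitting: under the law $p_m\ell_m(i,\cdot)$, a letter is flagged with probability $c$, and a flagged letter has law $p_m$. For $J\subseteq I_M$ and a set $A$ of $b$ positions, put
\[
S=\{i\in A:B_m(i)=1\text{ for all }m\in J\},\qquad
\delta_J=D\big(X(S)\,\|\,p^{S}\mid\Fb_J,\Bb_J(A),X(S^c)\big).
\]
Complements of sets of positions are taken in $I_n$. Let $\nu$ be the law of independent Bernoulli($c$) bits. For $l\notin J$, our induction hypothesis will be
\[
\Hyp(J,l):\qquad D\big(\Bb_J(A)\,\|\,\nu\mid X(A),Y_l^n\big)=\ngl(b).
\]
By Lemma~\ref{le:std}(c), $\Hyp(J,l)$ provides \emph{substitute flags} for $J$. They have law $\nu$, they are independent of $(X(A),Y_l^n,C,\xi_l)$, and they differ from $\Bb_J(A)$ in $\ngl(b)$ places on average. Here $\xi_l$ can be included because it is independent of $(X^n,C,\Bb_J)$.

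\begin{lemma}\label{le:1}
If $\Hyp(J\setminus\{m\},m)$ holds for each $m\in J$, then $\delta_J=\ngl(b)$ and $\Delta_J=o(n)$.
\end{lemma}

\pf{Proof} Write $F=\Fb_J$, $B=\Bb_J(A)$ and $B_m=B_m(A)$. Form $X'^n$ from $X^n$ by replacing the letters in $S$ with fresh independent letters of law $p$. With $\Omega=(F,B,X(S^c))$, the chain rule gives
\begin{align*}
H(F,B,X^n)+\E\log p^n(X^n)&=H(\Omega)+\E\log p^{S^c}(X(S^c))-\delta_J,\\
H(F,B,X'^n)+\E\log p^n(X'^n)&=H(\Omega)+\E\log p^{S^c}(X(S^c)).
\end{align*}
The first left side equals $H(F,B\mid X^n)=\sum_{m\in J}H(F_m,B_m\mid Y_m^n)$. The second is at most $H(F,B\mid X'^n)$, because entropy is at most cross entropy. Hence
\begin{equation}\label{eq:split}
\delta_J\le\sum_{m\in J}\big[H(F_m,B_m\mid Y_m'^n)-H(F_m,B_m\mid Y_m^n)\big].
\end{equation}

Fix $m\in J$. Define $Y_m''^n$ like $Y_m'^n$, with the same fresh letters, but use the substitute flags from $\Hyp(J\setminus\{m\},m)$ for the encoders other than $m$. Replacing $Y_m'^n$ by $Y_m''^n$ changes the $m$-th term of \eqref{eq:split} by $\ngl(b)$. Now $Y_m''^n$ arises by redrawing an \emph{independent} random selection of the letters in $A$ flagged by encoder $m$.

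Given $(F_m,C)$, let $Q$ be the product law of letters and flags in which the letters have laws $p_m\ell_m(i,\cdot)$ and the flags follow the rule above. The pair $(Y_m^n,B_m)$ has conditional divergence $\Delta_m$ from $Q$. The redrawing preserves $Q$, since flagged letters have law $p_m$ under $Q$. By data processing, $(Y_m''^n,B_m)$ has conditional divergence at most $\Delta_m$ from $Q$. Applying Lemma~\ref{le:std}(c) twice, we can couple the two pairs, given $(F_m,C)$, so that they differ in $o(n)$ places on average. Lemma~\ref{le:std}(d) then gives
\[
H(F_m,B_m\mid Y_m''^n)\le H(F_m,B_m\mid Y_m^n)+o(n).
\]
Thus $\delta_J=\ngl(b)$.

For the second claim, put $\pi=\prod_{i\in A}\pi_{J,i}$ and $\Delta(A)=D(X(A)\|\pi\mid F,X(A^c))$. Given $(F,C)$, consider the memoryless channel that outputs $*$ if $i\in S$, and $(X(i),\Bb_J(i))$ otherwise. Under $\pi$ and given the outputs, the letters hidden by $*$ are independent with law $p$. By the chain rule, $\Delta(A)$ therefore equals $\delta_J$ plus the conditional divergence between the two output laws.

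Since $\ell_m\le1/\min p_m$, every input produces $*$ with probability at least
\[
\epsilon_0=\prod_{m\in J}(c\min p_m)>0 .
\]
The channel is thus a degraded version of an erasure channel with erasure probability $\epsilon_0$. Lemma~\ref{le:std}(b) gives $\Delta(A)\le\delta_J+(1-\epsilon_0)\Delta(A)$. Partition $I_n$ into $\lceil n/b\rceil$ blocks of size at most $b$. By Lemma~\ref{le:std}(a) and symmetry,
\[
\Delta_J\le\lceil n/b\rceil\,\delta_J/\epsilon_0 .
\]
Divide by $n$, and let $n\to\infty$ and then $\beta\downarrow0$. \qed

The next lemma compares the messages of $J$, together with one whole source, to an erasure channel. Let $\theta=c^M(1-\lambda)$. Let $E\subseteq A$ contain each position independently with probability $\theta$, independently of everything else.

\begin{lemma}\label{le:2}
Let $j\ne l$ lie outside $J$. Suppose that $\Hyp(J,j)$ holds and that $\delta_J=\ngl(b)$. Then, uniformly over finite-valued functions $G$ of $(Y_j^n,C,\xi_j)$,
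\[
H\big(G\mid\Fb_J,X(A^c),Y_l(A)\big)\ge H\big(G\mid E,Y_j(E^c)\big)-\ngl(b).
\]
\end{lemma}

\pf{Proof} Put $\Omega=(\Fb_J,\Bb_J(A),X(S^c))$ and $O=(S,Y_j(S^c),Y_l(S))$. The left side is at least $H(G\mid\Omega,O)$. Given $(O,C)$, the variable $G$ is a function of $X(S)$ and of the independent noise $\xi_j$. Hence
\[
I(G;\Omega\mid O)\le I(X(S);\Omega\mid O)\le I(X(S);\Omega\mid S)\le\delta_J .
\]
The middle step is the chain rule: given $S$, the variable $Y_l(S)$ is a function of $X(S)$, and $Y_j(S^c)$ is a function of $\Omega$. So the left side is at least $H(G\mid O)-\ngl(b)$.

Define $\tilde S$ like $S$, using the substitute flags from $\Hyp(J,j)$. Replacing $S$ by $\tilde S$ alters $O$ in $\ngl(b)$ positions of $A$ on average. Therefore
\[
H(G\mid O)\ge H\big(G\mid\tilde S,Y_j(\tilde S^c),Y_l(\tilde S)\big)-\ngl(b).
\]
The set $\tilde S$ is independent of $(X(A),Y_j^n,C,\xi_j)$, so Lemma~\ref{le:era} applies to the letters in $\tilde S$. It replaces $Y_l(\tilde S)$ by an erased copy of $Y_j(\tilde S)$. Each position of $A$ is now erased independently, with probability $c^{|J|}(1-\lambda)\ge\theta$. Lowering this probability to $\theta$ can only lower the entropy. \qed

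We apply Lemma~\ref{le:2} to two kinds of labels $L(i)$, each with a reference channel $w$:
\begin{itemize}
\item $L(i)=B_j(i)$, with $w(\cdot|y)$ the Bernoulli($c$) law;
\item in the setting of Theorem~\ref{th:dec}(b), $L(i)=\Zh_j(i)$, with $w=q_j$.
\end{itemize}

\begin{lemma}\label{le:3}
Under the hypotheses of Lemma~\ref{le:2}, for both kinds of labels,
\begin{equation}\label{eq:lab}
D\Big(L(1;k)\,\Big\|\prod_{i\le k}w(\cdot|Y_j(i))\;\Big|\;\Fb_J,X(1;k),Y_l^n\Big)=\ngl(k).
\end{equation}
\end{lemma}

\pf{Proof} Fix an integer $N$. Take $k=\lceil\beta n\rceil$, $b=\lceil N\beta n\rceil$ and $A=\{k+1,\dots,k+b\}$. The variables $(\Fb_J,X(A^c),Y_l(A))$ determine those conditioned on in \eqref{eq:lab}. Apply Lemma~\ref{le:2} with $G=L(1;k)$, and then the chain rule. The left side of \eqref{eq:lab} is at most
\begin{equation}\label{eq:sum}
\sum_{i\le k}D\big(L(i)\,\|\,w(\cdot|Y_j(i))\mid Y_j(i),\Omega_i\big)+\ngl(b),
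\end{equation}
where $\Omega_i=(C,E,L(1;i-1),Y_j(E^c\setminus\{i\}))$.

Fix $i$ and $E$. Given the letters of $Y_j$ outside $E\cup\{i\}$, those inside are independent. Their separate mutual informations with $L(1;i-1)$ are equal by symmetry, and they sum to at most $k\log|\mathcal L|$, where $\mathcal L$ is the label alphabet. In the same way, Lemma~\ref{le:std}(a) shares at most $\Delta_j$ equally among these $|E|+1$ positions. Here $L(1;i-1)$ has no effect once $F_j$ and $Y_j(1;i-1)$ are given. Since $\E[1/(|E|+1)]\le1/(\theta b)$, we obtain
\[
D\big(Y_j(i)\|p_j\mid\Omega_i\big)\le\frac{k\log|\mathcal L|}{\theta b},\qquad
D\big(Y_j(i)\|p_j\ell_j(i,\cdot)\mid F_j,\Omega_i\big)\le\frac{\Delta_j}{\theta b}.
\]

Write $\approx$ for equality up to mean absolute error $O(N^{-1/2})+o(1)$. The error is uniform in $i$, and the implied constant depends only on the source, the channels and $c$. Let $y$ and $u$ stand for values of $Y_j(i)$ and $L(i)$. Pinsker's inequality gives
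\begin{equation}\label{eq:two}
\Pr(y\mid\Omega_i)\approx p_j(y),\qquad \Pr(y\mid F_j,\Omega_i)\approx p_j(y)\ell_j(i,y).
\end{equation}
We claim that $\Pr(y,u\mid\Omega_i)\approx p_j(y)w(u|y)$.

For flags, the second relation in \eqref{eq:two} gives
\[
\Pr(y,1\mid\Omega_i)=\E\Big[\Pr(y\mid F_j,\Omega_i)\frac{c}{\ell_j(i,y)}\;\Big|\;\Omega_i\Big]\approx c\,p_j(y).
\]
The case $u=0$ follows by subtraction from the first relation.

For quantizer outputs, the second relation gives $\Pr(y,u\mid\Omega_i)\approx\Pr(u\mid\Omega_i)P(y|u)$. Summing over $u$ and using the first relation, we find
\[
\sum_u\big[\Pr(u\mid\Omega_i)-P(u)\big]P(y|u)\approx0\qquad\text{for all }y .
\]
The vectors $P(\cdot|u)$ are linearly independent, so $\Pr(u\mid\Omega_i)\approx P(u)$. This proves the claim.

The law $p_jw$ is positive, so divergence from it is at most a constant times variation distance. Each summand of \eqref{eq:sum} is therefore $O(N^{-1/2})+o(1)$. Divide by $k$, let $n\to\infty$, and then let $\beta\downarrow0$. The result is $O(N^{-1/2})$. Since \eqref{eq:lab} does not involve $N$, we may let $N\to\infty$. \qed

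\pf{Proof of Theorem \ref{th:dec}} We prove $\Hyp(J,l)$ by induction on $|J|$. It is trivial for empty $J$. Suppose it holds whenever $|J|\le r$. Lemma~\ref{le:1} then applies to all sets of size at most $r+1$. Consequently \eqref{eq:lab} holds whenever $|J|\le r$.

Let $|J|=r+1$ and $l\notin J$. Expand the divergence in $\Hyp(J,l)$, for $A=I_k$, by the chain rule over $j\in J$. The term for $j$ is conditioned on the flags $\Bb_{J'}(1;k)$ of the set $J'$ of preceding encoders. These are functions of $(\Fb_{J'},X(1;k),C)$ and independent noise. The term is therefore at most the divergence \eqref{eq:lab} for flags, with $J'$ in place of $J$. This completes the induction, and Lemma~\ref{le:1} gives (a).

For (b), use \eqref{eq:lab} for quantizer outputs. For $j=1$, take $l=2$ and $J$ empty. For $j\ge2$, take $l=1$ and $J=\{2,\dots,j-1\}$, noting that $(Y_1^n,C)$ determines $F_1$. By the chain rule, the first $k$ letters of $(X,\Zh_1,\dots,\Zh_M)$ have divergence $\ngl(k)$ from $P^k$. By Lemma~\ref{le:std}(c), they differ from an i.i.d.\ sequence of law $P$ in $\ngl(k)$ places on average. These $k$ positions are a uniformly random sample of the original block. Hence their type differs from the type of the whole block by $o(1)$ in mean. Letting $n\to\infty$ and then $\beta\downarrow0$ proves (b). \qed

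\section{Proofs of Theorems \ref{th:A} and \ref{th:B}}
\label{sec:pf}

We restore $C$ to the notation. For any system, the chain rule gives
\begin{equation}\label{eq:cond}
D\Big(\Yb^n\,\Big\|\prod_i\pi_{J,i}(\cdot|V(i))\;\Big|\;\Fb_J,V^n,C\Big)\le\Delta_J .
\end{equation}
Also $H(\Fb_J\mid V^n,C)=I(\Fb_J;\Yb^n\mid V^n,C)$. So if $\Delta_J=o(n)$, then
\begin{equation}\label{eq:HF}
H(\Fb_J\mid V^n,C)=\sum_i\E\log\frac{\pi_{J,i}(\Yb(i)|V(i))}{p(\Yb(i)|V(i))}+o(n).
\end{equation}
The logarithms in this sum are uniformly bounded.

\subsection{Optimal Quantizers}
\label{sec:pfA}

For Theorem~\ref{th:A}(a), take $C$ constant, and take the messages and weights of Theorem~\ref{th:dec}(b). Positivity supplies $c$. By \eqref{eq:Dm} and optimality, $\Delta_m=o(n)$. Theorem~\ref{th:dec}(b) gives convergence of the type. Here $\pi_{J,i}(\cdot|v)$ is the conditional law $P(\cdot|\overline z_J,v)$ at the outputs in position $i$. Thus Theorem~\ref{th:dec}(a) and \eqref{eq:HF} give \eqref{eq:ent}.

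For part (b), let $K$ be a binary common part of, say, $Y_1$ and $Y_2$. Let $q_1$ and $q_2$ each pass $K$ through a binary symmetric channel with crossover probability $1/4$. Let the other channels have one output symbol. Apply one and the same optimal quantizer to $K^n$ at encoders 1 and 2. This is optimal for both $q_1$ and $q_2$. Yet $\Zh_1^n=\Zh_2^n$, whereas $P(Z_1\ne Z_2)=3/8$. \qed

In this example the quantizer can be chosen so that $(K^n,\Zh_1^n)$ and $(K^n,\Zh_2^n)$ are typical with high probability. The triple is not, which contradicts \cite[Lemma 4.4]{Jana} as worded.

\subsection{Inner Bound}

The inclusion $\Bc^*\subseteq\Bc$ is the classical coding theorem of \cite{Berger,Tung,HK}, restated as \cite[Theorem 4.1]{Jana}. The corner point $R_m=I(Y_m;Z_m\mid\Zb_{I_{m-1}},V)$ lies in $\Bc^*$ and has sum $I(\Yb;\Zb\mid V)$.

\subsection{Outer Bound}

Consider codes with rates $\Rb$ whose mean types tend to $P$. Relabel the positions by a uniformly random permutation $\Pi$, so that the law of $(X(1),\Zh(1))$ tends to $P$. Since the channels are positive,
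\begin{equation}\label{eq:star}
\Delta^*:=D\Big(\Yb^n\,\Big\|\prod_iP(\cdot|\Zh(i),V(i))\;\Big|\;\Fb,V^n,\Pi\Big)
=H(\Fb\mid V^n,\Pi)-nI(\Yb;\Zb\mid V)+o(n).
\end{equation}
As $\Delta^*\ge0$, we have $R_{I_M}\ge I(\Yb;\Zb\mid V)$. Assume from now on that equality holds, so that $\Delta^*=o(n)$.

Because of binning, an individual message need not have a nearly memoryless posterior. We obtain one by revealing most of the block, a step related to wringing \cite{Ahl}.

\medskip\noindent\textbf{Choice of a sub-block.} Put
\[
g(t)=\sum_mI\big(F_m;Y_m(t)\mid Y_m(t+1;n),\Pi\big),\qquad \Lambda=\sum_m\log|\mathcal Y_m| .
\]
By independence of the letters and symmetry, $g$ is nonincreasing, with values in $[0,\Lambda]$. Choose integers $N\to\infty$ so slowly that $N^N(\Delta^*+1)/n\to0$, and let $a_r=\lceil n/N^r\rceil$. Some $r\in\{0,\dots,N-1\}$ satisfies $g(a_{r+1})-g(a_r)\le\Lambda/N$. Set
\[
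a=a_r,\qquad C=(\Pi,X(a+1;n)).
\]
Then $a\to\infty$ and $\Delta^*/a\to0$. For $i\le a$, let $\alpha_{m,i}$ be the law of $Y_m(i)$ given $(F_m,C)$. The chain rule and symmetry give
\begin{equation}\label{eq:tc}
\sum_mD\Big(Y_m(1;a)\,\Big\|\prod_{i\le a}\alpha_{m,i}\;\Big|\;F_m,C\Big)
=\sum_{t\le a}\big(g(t)-g(a)\big)\le\frac{2\Lambda a}{N}=o(a).
\end{equation}
For the inequality, the terms with $t<a_{r+1}$ number at most $a/N$, and every other term is at most $\Lambda/N$.

\medskip\noindent\textbf{Choice of the weights.} By \eqref{eq:star}, Lemma~\ref{le:std}(a) and symmetry,
\begin{equation}\label{eq:post}
D\big(\Yb(1)\,\|\,P(\cdot|\Zh(1),V(1))\mid\Fb,V(1;a),C\big)\le\Delta^*/a\to0 .
\end{equation}
Condition (C2) and positivity give $c>0$ such that $P(y_m|\overline z,v)\ge4c\,p_m(y_m)$ for all arguments. Now $\alpha_{m,1}$ is the conditional expectation, given $(F_m,C)$, of the $m$-th marginal of the posterior in \eqref{eq:post}. By Pinsker's and Jensen's inequalities,
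\[
\E\big(4c\,p_m(y)-\alpha_{m,1}(y)\big)_+\to0 .
\]
So the event that $\alpha_{m,i}(y)\ge2c\,p_m(y)$ for all $y$ has probability tending to one, uniformly in $i$. Put $\ell_m(i,\cdot)=\alpha_{m,i}/p_m$ on this event, and $\ell_m(i,\cdot)=1$ otherwise.

We now have systems of length $a$, and \eqref{eq:tc} shows that $\Delta_m=o(a)$. Since (C2) implies (C1), Theorem~\ref{th:dec}(a) gives $\Delta_J=o(a)$ for every $J$.

\medskip\noindent\textbf{Identification of the weights.} Take $J=I_M$ in \eqref{eq:cond} and apply Lemma~\ref{le:std}(a). It follows that \eqref{eq:post} also tends to zero with $\pi_{I_M,1}(\cdot|V(1))$ as the reference law. The distance between $\pi_{I_M,1}(\cdot|V(1))$ and $P(\cdot|\Zh(1),V(1))$ therefore tends to zero in probability.

Suppose these two laws were equal, for given weights $\ell_m$ and given $(\overline z,v)$. Then
\[
\sum_m\log\frac{\ell_m(y_m)}{q_m(z_m|y_m)}
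\]
would be constant on the support of $p(\cdot|v)$. By (C2), each $\ell_m$ would be proportional to $q_m(z_m|\cdot)$. Hence $\pi_{J,1}(\cdot|v)$ would equal $P(\cdot|\overline z_J,v)$ for every $J$.

The weights range over a compact set of positive vectors, and $(\overline z,v)$ ranges over a finite set. The same implication therefore holds in the limit: for every $J$, the distance between $\pi_{J,1}(\cdot|V(1))$ and $P(\cdot|\Zh_J(1),V(1))$ tends to zero in probability. Here $\Zh_J$ denotes the components of $\Zh$ in $J$. By \eqref{eq:HF}, symmetry and bounded convergence,
\begin{equation}\label{eq:loc}
\tfrac1aH\big(\Fb_J\mid V(1;a),C\big)\to I(\Yb;\Zb_J\mid V).
\end{equation}

\medskip\noindent\textbf{Return to the whole block.} The numbers
\[
I\big(\Fb_J;\Yb(t)\mid V^n,\Yb(t+1;n),\Pi\big),\qquad t\in I_n,
\]
are nonincreasing in $t$, for the same reason as $g$. The first $a$ of them sum to $H(\Fb_J\mid V(1;a),C)$, and all of them sum to $H(\Fb_J\mid V^n,\Pi)$. So \eqref{eq:loc} implies
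\[
\limsup\tfrac1nH(\Fb_J\mid V^n,\Pi)\le I(\Yb;\Zb_J\mid V).
\]
Take $J=I^c$ and use \eqref{eq:star}:
\[
R_I\ge\limsup\tfrac1n\big[H(\Fb\mid V^n,\Pi)-H(\Fb_{I^c}\mid V^n,\Pi)\big]
\ge I(\Yb;\Zb\mid V)-I(\Yb;\Zb_{I^c}\mid V).
\]
This is \eqref{eq:BT}, and Theorem~\ref{th:B} is proved. \qed

\section{Application to Modulo-Two Sums}
\label{sec:app}

Let $Y_1,Y_2$ be independent fair bits, let $Y_3=Y_1\oplus Y_2$, and let $V$ be constant. Put $Z_m=Y_m\oplus N_m$, where the $N_m$ are Bernoulli($d$) bits, independent of one another and of $\Yb$, and $0<d<1/2$. Both theorems apply. By Theorem~\ref{th:A}, any three codes attaining the Hamming rate-distortion function at $d$ make empirically independent errors. This holds even for three copies of one linear code. By Theorem~\ref{th:B}, every achievable vector with the least sum rate satisfies
\begin{equation}\label{eq:x}
R_m\le\log2-h(d),\qquad m=1,2,3 .
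\end{equation}

\medskip\noindent\textbf{\emph{Comparison with the outer bound of \cite{WA}}:} Use the distortion criteria of Corollary~\ref{cor}. The bound of \cite[Theorem 1]{WA} admits $\Rb$ if the following holds for every $T$ that makes the sources conditionally independent. There is a variable $W$ independent of the sources, and there are descriptions $U_m$ drawn separately from $(Y_m,W)$, such that $\overline U$ yields the required reconstruction and
\[
R_I\ge I(T;\overline U_I\mid\overline U_{I^c})+\sum_{m\in I}I(Y_m;U_m\mid T,W),\qquad I\subseteq I_3 .
\]
Here $T$ is conditionally independent of $(W,\overline U)$ given $\Yb$.

A product law supported on the triples of even weight is a point mass. So $T$ determines $\Yb$, and the right side equals $I(\Yb;\overline U_I\mid\overline U_{I^c})$. Choose
\[
W=(N_1,N_2,N_3),\qquad \Sigma=N_1\oplus N_2\oplus N_3,\qquad U_m=(Z_m,\Sigma).
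\]
Since $\Sigma=Z_1\oplus Z_2\oplus Z_3$, any two descriptions together are equivalent to $\Zb$. At sum rate $I(\Yb;\Zb)$, the bound thus admits every vector with
\[
0\le R_m\le\log2-H(N_1\mid\Sigma),\qquad m=1,2,3 .
\]
As $H(N_1\mid\Sigma)<h(d)$, this is strictly weaker than \eqref{eq:x}. To see this, start at the corner point with $R_1=R_2=\log2-h(d)$ and move a little rate from encoder 2 to encoder 1. The resulting vector is admitted by \cite{WA} and excluded by Theorem~\ref{th:B}.

\medskip\noindent\textbf{\emph{Limits of the theorems}:} Three of our restrictions cannot simply be removed.
\begin{enumerate}
\item Theorem~\ref{th:B} does not extend to all sum rates. In the example above, the vector $(0,\log2,\log2)$ reveals $\Yb^n$, so it lies in $\Bc$. It is not in $\Bc^*$, because $I(Y_1;Z_1\mid Z_2,Z_3)>0$.

\item In Theorem~\ref{th:B}, (C2) cannot be replaced by (C1). Keep encoders 1 and 2, and give $V=Y_1\oplus Y_2$ to the decoder. Encoder 1 alone can describe $(Y_1\oplus N_1,Y_1\oplus N_2)$ at rate $I(Y_1,Y_2;Z_1,Z_2\mid V)$. The decoder adds $V$ to the second component. This attains the least sum rate with $R_2=0$, which violates \eqref{eq:BT}.

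\item Theorem~\ref{th:A} needs a nondegeneracy assumption. If $Z_1$ and $Z_2$ are fair bits independent of the sources, both quantizers may output the same fixed balanced sequence.
\end{enumerate}

\section{Conclusion}
\label{sec:con}

For positive test channels, we have located two limits of the fundamental principle of \cite{Jana}. For nondegenerate channels, arbitrary optimal quantizers can always replace random codes precisely when no two sources have a common part. Under (C2), no code improves on the Berger--Tung rates at the least sum rate. Positivity lets each encoder flag letters that its message ignores. We have not determined whether the results survive for channels with zeros, nor have we described $\Bc$ away from its face of least sum rate.

\appendix
\section{Proof of Lemma \ref{le:era}}
\label{app}

We use the strong data processing theorem of Ahlswede and G\'acs \cite{AG}. If the finite variables $Y_j$ and $Y_l$ have no common part, there is $\lambda<1$, depending only on their joint law, such that
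\[
I(\Omega;Y_l)\le\lambda I(\Omega;Y_j)\qquad\text{for every Markov chain }\Omega\to Y_j\to Y_l .
\]
Take the largest such constant over the ordered pairs $(j,l)$, each pair contributing one valid value below one.

Let $\check Y_j(i)$ equal $Y_j(i)$ with probability $\lambda$, and an erasure otherwise. We replace $Y_l(i)$ by $\check Y_j(i)$ one position at a time. Let $O$ be the current observations at the positions other than $i$. Then $O$ is independent of letter $i$, and $(G,O)\to Y_j(i)\to Y_l(i)$ is a Markov chain. Hence
\begin{align*}
I(G;O,Y_l(i))&=I(G;O)+I(G,O;Y_l(i))\\
&\le I(G;O)+\lambda I(G,O;Y_j(i))=I(G;O,\check Y_j(i)).
\end{align*}
After $N$ steps we have $I(G;Y_l^N)\le I(G;\check Y_j^N)$, which is the claim. \qed

\end{document}
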